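# Metric Clustering as a Disjoint Paths Problem, and $k$-Median with Many Global Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, after distances are stretched by a constant factor, the service provided by a set of facilities in a metric space is the value of a disjoint paths problem in an acyclic graph. One graph works for all facility sets at once, and no client is lost. In particular, the $k$-median cost function of every metric is within a factor 32 of the negative of a gross substitutes function. We then extend the method to costs with outliers. This gives a randomized polynomial time constant factor approximation for $k$-median under a linear matroid constraint, any fixed number of outlier budgets, and any fixed number of packing and covering constraints with polynomially bounded weights. No constraint is violated.

## 1 Introduction

A clustering algorithm chooses a few facilities in a metric space so that the clients have a facility nearby. In the *$k$-median* problem it chooses $k$ facilities and pays the total distance from the clients to them. Applications add *global constraints*. A given number of clients may be discarded as outliers, each group of clients may have its own outlier budget, and the facilities may have to fit several budgets or be independent in a matroid.

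Chen [Che08] gave the first constant factor approximation for $k$-median with outliers, which has two global constraints. He pointed to the general problem behind it: how to obtain constant factors for variants of $k$-median with more than one global constraint.

We approach this problem through the objective function. For *gross substitutes* functions, such as the value of a maximum weight matching, single-swap local optima are global, greedy is exact, and a matroid constraint can be handled exactly [Mur03]. Clustering objectives are submodular but are not gross substitutes. Submodular functions in general cannot be approximated within a constant by gross substitutes [DFFP21]. We show that the metric ones can be, if the error is put in the distances.

**Related work.** Charikar *et al.* [CKMN01] introduced $k$-median with outliers and gave a bicriteria algorithm. Chen's constant was improved to $7.081+\varepsilon$ [KLS18] and then to $6.994+\varepsilon$ [GMZ21]. Recent preprints give $1+2/e+\varepsilon$ for $k$-median without outliers [Ope26] and $9+\varepsilon$ for $k$-means with outliers [Jia26].

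For a fixed number of packing and coverage constraints, Gupta, Moseley and Zhou [GMZ21] find solutions in which a constant number of facilities remain fractional. The algorithm of [AISX23] respects several outlier budgets, but takes time exponential in $k$.

For the maximum distance objective with $c$ outlier budgets and a linear matroid, Anegg, Vargas Koch and Zenklusen [AVZ22] give an $O(2^c)$-approximation. Theirs is the closest earlier work. Building on [CKMN01, CLLW16], they partition the clients, for a single radius, so that every facility set can be matched to nearby parts that weigh as much as the clients it covers. Our procedure CoverStage is a version of this idea.

Linking different radii by disjoint paths is due to Bajpai *et al.* [BCCN21]; see also [CS24]. Their graph is built from an LP solution and preserves the value of that solution. We also use random pivots [ACN08], the cutting of trees by depth [KPR93], and the algebraic method for exact weight problems [CGM92].

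**Our contribution.** The first result is a structure theorem (Theorem 3.1). A *spatial valuation* $U$ is a sum of concave nondecreasing functions, each of the number of open facilities in some ball. This includes coverage with client-specific radii, $k$-median and $k$-means with penalties, and their fault-tolerant versions. Let $U^{32}$ be the same valuation with all radii multiplied by 32. We construct a gross substitutes function $f$, given by disjoint paths in an acyclic graph, such that
$$U(S)\le f(S)\le U^{32}(S)\qquad\text{for every facility set } S .$$
The construction does not depend on $k$ or on any constraint, and it loses nothing in the values. Moreover, $c$ valuations can share one graph, with stretch $32c$.

The second result answers Chen's question for outlier, budget and linear matroid constraints (Theorem 3.4). We give an $O(c)$-approximation for $k$-median with $c$ outlier budgets, a linear matroid, and a fixed number of upper and lower bounds on facility weights. It runs in polynomial time for fixed $c$. We know of no earlier constant factor for this problem, even for a partition matroid and two outlier budgets.

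The second result does not follow directly from the first, because a cost with outliers is not a sum over clients. Its main ingredient is a second graph, in which a path pays for the distance of each client that it visits. We regard this construction, ServeStage, as the main technical contribution.

Section 3 presents the constructions and states the results. Section 4 gives the intuition and three general facts about networks. Sections 5 and 6 analyze the two constructions and prove the theorems. We conclude in Section 7.

## 2 Preliminaries

We are given finite sets $P$ of clients and $F$ of facilities, which may intersect, and a rational metric $d$ on $P\cup F$. Let $d(p,S)=\min_{s\in S}d(p,s)$ and $B(p,\rho)=\{s\in F: d(p,s)\le\rho\}$. We write $x^+=\max(x,0)$, and $\mu(X)=\sum_{x\in X}\mu(x)$ for a weight function $\mu$. For $V\subseteq P$, let $A_m(S,V)$ be the sum of the $|V|-m$ smallest distances $d(p,S)$ with $p\in V$. The input size is $N$.

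**Definition 2.1 (Generalized median with outliers.)** An instance of GMO consists of:

- an integer $k\ge1$, and a matrix over $\mathbb Q$ or a finite field with columns indexed by $F$;
- vectors $b(s)\in\mathbb Z_{\ge0}^{c'}$ for $s\in F$, given in unary, and bounds $b_-,b_+\in\mathbb Z^{c'}$;
- classes $P_1,\dots,P_c\subseteq P$, which may overlap, with outlier budgets $0\le m_a<|P_a|$ and coefficients $\lambda_a>0$.

A set $S\subseteq F$ is *independent* if its columns are linearly independent. It is *feasible* if it is independent, $|S|=k$, and $b_-\le b(S)\le b_+$. The objective is to find a feasible set minimizing
$$\mathrm{cost}(S)=\sum_{a=1}^c\lambda_aA_{m_a}(S,P_a).$$
We assume that a feasible set exists, and denote the minimum by $\mathrm{opt}$.

### 2.1 Valuations

**Definition 2.2 (Spatial valuation.)** A *demand* $j$ has a location $p_j\in P$, a radius $\rho_j\ge0$, and a concave nondecreasing function $\varphi_j$ on the nonnegative integers with $\varphi_j(0)=0$. We take $\varphi_j$ to be constant from $|F|$ on. A finite family of demands defines the *spatial valuation* $U=U^1$, where
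$$U^\alpha(S)=\sum_j\varphi_j\big(|S\cap B(p_j,\alpha\rho_j)|\big).$$

**Definition 2.3 (Gross substitutes.)** A function $f:2^F\to\mathbb R$ is *gross substitutes* if, for all $S,T\subseteq F$ and $s\in S\setminus T$, either
$$f(S)+f(T)\le f(S-s)+f(T+s),$$
or $f(S)+f(T)\le f(S-s+t)+f(T+s-t)$ for some $t\in T\setminus S$.

This property is also called M$^\natural$-concavity. It is equivalent to the definition of Kelso and Crawford [KC82, FY03].

### 2.2 Networks

**Definition 2.4 (Network and routing.)** A *network* is a directed acyclic graph in which every facility $s\in F$ is a vertex with no incoming arc, called a *source*. Each vertex has a nonnegative *label*, which is a number or a vector. A label on an arc stands for a labeled vertex subdividing that arc.

A *routing from $S$* is a family of vertex-disjoint paths, one starting at each $s\in S$. A path may stop anywhere, even at its source. The label of a routing is the sum of the labels of its vertices.

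**Definition 2.5 (Stage, drift, and chain.)** A *stage* is a network that has, for every $s\in F$, an *outlet* $s^\circ$ with no outgoing arc, and an arc $s\to s^\circ$. Its sources and outlets have label zero. It has *drift* $\Delta$ if $d(s,t)\le\Delta$ whenever $t^\circ$ is reachable from $s$. A routing is *closed* if the path of each $s$ ends at $s^\circ$.

The *chain* of a sequence of stages is obtained by identifying the outlets of each stage with the sources of the next.

## 3 The algorithm

We build two kinds of stages. The first counts the clients near the facilities, and the second measures their distances.

### 3.1 The algorithm CoverStage

The input is $r\ge0$ and a spatial valuation $U$ whose radii are at most $r$. For $s\in F$, let $D(s)=\{j: d(p_j,s)\le\rho_j\}$. Every demand has a counter $n_j$, initially zero, and a current marginal $\gamma_j=\varphi_j(n_j+1)-\varphi_j(n_j)$. Repeat the following while some facility $s$ has $\gamma(D(s))>0$.

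(i) Choose $g\in F$ maximizing $\gamma(D(g))$. Let $E$ be the union of the sets $D(s)$ that meet $D(g)$.

(ii) Create a vertex, called a *slot*, with label $\gamma(E)$. For every $s$ such that $D(s)$ meets $E$, add arcs from $s$ to the slot and from the slot to $s^\circ$.

(iii) Increase $n_j$ by one for every $j\in E$.

Each round increases a counter that is below $|F|$, so the number of rounds is polynomial.

### 3.2 The algorithm ServeStage

The input is $r>0$ and a weight function $\mu\ge0$ on the clients. The clients of positive weight are called *nodes*. Let $r_i=64^ir$. Fix $i_0\le0$ such that $r_{i_0}$ is smaller than the distance between any two nodes. Every node counts as its own ancestor and descendant.

**(i) Grow a forest.** Initially every node is a root. When a node $u$ gets a parent at level $i$, its edge gets *length* $\ell_u=r_i$. We record the weight $w_u$ that its tree had just before that step, and set $\mathrm{val}(u)=\ell_uw_u$. These numbers never change. For $i=i_0,\dots,0$, do the following two steps.

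- *Merge.* Declare all roots unprocessed. While one remains, pick an unprocessed root $y$ with probability proportional to the weight of its tree, and call it a *pivot*. Make every other unprocessed root within distance $r_i$ of $y$ a child of $y$. Declare $y$ and these children processed.
- *Hang.* Let $W_i(y)$ be the weight of the tree of pivot $y$ after the merge step. If some non-root $u$ satisfies
$$d(u,y)\le r_i/2\qquad\text{and}\qquad \mathrm{val}(u)\ge16\,r_iW_i(y),\tag{1}$$
make $y$ a child of one such $u$. All pivots are treated simultaneously.

For a root $u$ of the final forest, let $\ell_u=r_1$, let $w_u$ be the weight of its tree, and let $\mathrm{val}(u)=\ell_uw_u$. We write $d_T$ for distance along the forest. Since $\ell_u$ is at least the distance from $u$ to its parent, we have $d\le d_T$.

**(ii) Cut it into pieces.** The *depth* of a node is its $d_T$-distance from its root. Choose $\theta$ uniformly among the multiples of $r_{i_0}$ in $[0,r)$. Delete each edge whose endpoints have depths $x<x'$ such that $(x,x']$ meets $\theta+r\mathbb Z$. The edge above $u$ is deleted with probability $\ell_u/r$.

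The resulting trees are the *pieces*. Let $h(z)<r$ be the $d_T$-distance of $z$ from the top of its piece, and let $Q_z$ be the set of descendants of $z$ in its piece.

**(iii) Order each piece.** For $\sigma=r,r/2,r/4,\dots,r_{i_0}/2$, let $\mathrm{band}_\sigma(z)=\lfloor h(z)/\sigma\rfloor$. Let $\mathrm{anchor}_\sigma(z)$ be the highest ancestor $x$ of $z$ in its piece with $h(x)>(\mathrm{band}_\sigma(z)-1)\sigma$. Let $\prec$ be the lexicographic order of the keys
$$\big(\mathrm{band}_r(z),\ \mathrm{anchor}_r(z),\ \mathrm{band}_{r/2}(z),\ \mathrm{anchor}_{r/2}(z),\ \dots\big),$$
where anchors are compared in a fixed preorder of the piece. The last anchor of $z$ is $z$ itself, so the keys are distinct.

**(iv) Build the stage.** Its inner vertices are the nodes. It has the following arcs, whose labels are called *tolls*.

- For a facility $s$ and a node $v$ with $d(s,v)\le r$, there is an *entry arc* $s\to v$. Its toll is $d(s,v)\cdot\mu\{z: d_T(v,z)\le d(s,v)\}$.
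- For $u\prec v$ in the same piece, there is an *inner arc* $u\to v$. Its toll is
$$\sum_{x:\ v\in Q_x,\ u\notin Q_x}\ell_x\cdot\mu\{z\in Q_x: z\succeq v\}.\tag{2}$$
- For $d(v,s)\le2r$, there is an arc $v\to s^\circ$ of toll zero.

### 3.3 The algorithm for GMO

Let $S^*$ be an optimal solution and $q_a=|P_a|-m_a$. Let $\tau_a$ be the $q_a$-th smallest distance from a client of $P_a$ to $S^*$. If $\tau_a=0$, let $R_a=0$. Otherwise let $R_a$ be the power of two in $[\tau_a,2\tau_a)$. We guess all $R_a$, and a number $G\in[\mathrm{opt},2\,\mathrm{opt}]$, by trying $N^{O(c)}$ possibilities. Let $\pi_1<\pi_2<\cdots$ be the distinct positive values among the $R_a$.

The *covering stage of class $a$* is CoverStage with $r=R_a$, applied to one demand of radius $R_a$ and function $\min(x,1)$ at each client of $P_a$. Form the following chain.

(i) Start with the covering stages of the classes with $R_a=0$.

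(ii) For $e=1,2,\dots$, append ServeStage with $r=\pi_e/8$ and $\mu_e=\sum_{a:R_a\ge\pi_e}\lambda_a\mathbf 1_{P_a}$. Follow it with the covering stages of the classes with $R_a=\pi_e$.

We use vector labels, so that the label of a routing from $S$ records:

- the vector $b(S)$, which is placed on the sources;
- the label $\kappa_a$ collected in the covering stage of class $a$;
- the number $\nu_{a,e}$ of nodes of $P_a$ visited in the $e$-th ServeStage;
- the total toll.

Delete the arcs of toll above $\beta cG$, where $\beta$ is the absolute constant of Claim 6.10. Round the other tolls up to multiples of $G/M$, where $M$ is the number of arcs. (If $G=0$ there are no tolls.) After scaling, the labels are vectors of $O(c^2+c')$ polynomially bounded integers.

For every label attained by a routing from an independent $k$-set, compute one such set by Lemma 4.3. Return the cheapest feasible set found, over all guesses and $N$ independent repetitions.

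### 3.4 The result

**Theorem 3.1** *Given spatial valuations $U_1,\dots,U_c$, one can construct, in deterministic polynomial time, a network with labels in $\mathbb R^c$ such that, for every $S\subseteq F$:*

*(i) every routing from $S$ has label at most $(U_1^{32c}(S),\dots,U_c^{32c}(S))$;*

*(ii) some routing from $S$ has label at least $(U_1(S),\dots,U_c(S))$.*

**Corollary 3.2** *For every spatial valuation $U$ there is a gross substitutes function $f$, computable in polynomial time, with $U\le f\le U^{32}$. In particular, for every penalty $\varrho>0$ there is a function $g$ such that $-g$ is gross substitutes and*
$$\sum_{p\in P}\min\big(d(p,S)/32,\varrho\big)\le g(S)\le\sum_{p\in P}\min\big(d(p,S),\varrho\big)\qquad\text{for all }S\subseteq F.$$

When $\varrho$ is the diameter, $g$ is within a factor 32 of the $k$-median cost on all nonempty sets.

**Corollary 3.3** *Consider the feasible sets of Definition 2.1, spatial valuations $U_1,\dots,U_c$ whose functions $\varphi_j$ have integer values given in unary, and targets $q_1,\dots,q_c$. Suppose that some feasible set has $U_a\ge q_a$ for all $a$. Then one can find, in time $N^{O(c+c')}$ and with high probability, a feasible $S$ with $U_a^{32c}(S)\ge q_a$ for all $a$.*

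**Theorem 3.4** *Given an instance of GMO, one can compute, in time $N^{O(c^2+c')}$ and with high probability, a feasible set $S$ with $\mathrm{cost}(S)=O(c)\cdot\mathrm{opt}$.*

Theorem 3.1 and its corollaries are proved in Section 5. Theorem 3.4 is proved in Section 6.

## 4 Intuition and Correctness

### 4.1 Intuition

**Intuition for CoverStage.** Think of an open facility as a token that may claim one slot. The ball of a facility may be split among many slots. The greedy order ensures that the slot it claims either contains all that is left of its ball, or contains a ball at least as heavy that no remaining token needs.

A slot does not remember which token entered it, so the token may leave under the name of a nearby facility. This is the drift. When stages are chained by increasing radius, the drifts form a geometric series. Thus one token can claim a slot at every scale.

**Intuition for ServeStage.** If $n(x)$ clients are within distance $x$ of $S$, then serving the nearest $q$ of them costs $\int(q-n(x))^+dx$. Covering stages certify $n(x)$ at every scale, but we can afford to record only a constant number of sums. A single weighted sum of the counts is not enough, since a surplus at one scale would hide a deficit at another.

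In ServeStage each client is a single vertex, so it is counted once, and all tolls are nonnegative. A token enters a tree near its facility and serves the nodes below. Random merging keeps the expected weight at each location unchanged, so edges far from $S$ are paid for by clients far from $S$.

The difficulty is a facility that is wanted by two nodes at very different scales. The hang step ensures that the node at the larger scale can pay for the other one. The order $\prec$ lets a single path traverse a subtree while entering each smaller subtree only a few times.

### 4.2 Correctness

The following is immediate from Definition 2.5.

**Observation 4.1** *In a chain, closed routings from $S$ in the individual stages concatenate to a routing from $S$. Conversely, a routing from $S$ induces in each stage a routing from some set $S'$. There is an injection $S'\to S$ that moves each facility by at most the sum of the drifts of the earlier stages.*

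**Lemma 4.2** *In a network with scalar labels, the maximum label $f(S)$ of a routing from $S$ is gross substitutes and computable in polynomial time.*

*Proof:* This is the standard argument for assignment valuations; compare [HM05]. Labels on sources contribute equally to both sides of Definition 2.3, so we ignore them.

Form a bipartite graph with all vertices on the left, and a copy $v'$ of each non-source vertex $v$ on the right. Join $v$ to $v'$ with weight zero. For each arc $u\to v$, join $u$ to $v'$ with the label of $v$ as weight. By acyclicity, routings from $S$ correspond to matchings that cover the right side and use no source outside $S$. Hence $f$ is computable in polynomial time.

Take optimal matchings for $S$ and $T$, and let $s\in S\setminus T$. If the first does not use $s$, the first alternative of Definition 2.3 holds. Otherwise, the alternating path from $s$ ends at a left vertex $t$ used only by the second matching. Exchange the matchings along this path. This gives the second alternative if $t\in T\setminus S$, and the first otherwise. ∎

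**Lemma 4.3** *Consider a network with $n$ vertices and labels in $\{0,\dots,L\}^D$, and a matrix $A$ as in Definition 2.1. In time polynomial in $N$ and $(nL+1)^D$, one can list with high probability all labels of routings from independent $k$-sets, and one such set for each label.*

*Proof:* Introduce an indeterminate for each arc and each source, and indeterminates $Z=(Z_1,\dots,Z_D)$. The monomial of a path is the product of the indeterminates of its source and its arcs, times $Z^{\text{label}}$. Let $H_{s,v}$ be the sum of the monomials of all paths from $s$ to $v$. Let $X$ be a matrix of new indeterminates with $k$ rows, and $Y$ one with $k$ columns. By the Cauchy–Binet formula,
$$\det(XAHY)=\sum_{|S|=|T|=k}\det\big((XA)_{*,S}\big)\det(H_{S,T})\det(Y_{T,*}).$$

The first factor is nonzero exactly when $S$ is independent, and the last is always nonzero. By Lindström's lemma [Lin73], the middle factor is a signed sum of the monomials of the vertex-disjoint path systems from $S$ to $T$. Distinct routings have distinct monomials. So the coefficient of $Z^\omega$ is a nonzero polynomial exactly when the label $\omega$ is attained from an independent $k$-set.

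Substitute random values for all indeterminates except $Z$, using an extension field if necessary. The entries of $H$ can be evaluated in topological order, and the coefficients recovered by interpolation. By the Schwartz–Zippel lemma and repetition, this detects all attained labels with high probability.

To find a set attaining $\omega$, go through the sources, and set the indeterminate of a source to zero whenever $\omega$ remains attained. The remaining sources form the required set. ∎

## 5 Correctness of CoverStage

### 5.1 A single stage

**Lemma 5.1** *CoverStage has drift $8r$. For every $S\subseteq F$:*

*(i) every routing from $S$ has label at most $\sum_j\varphi_j(|S\cap B(p_j,7r)|)$;*

*(ii) some closed routing from $S$ has label at least $U(S)$.*

*Proof:* Consider a slot, with its facility $g$ and set $E$. The demands of $E$ are within $3r$ of $g$, and the facilities joined to the slot are within $4r$ of $g$. This gives the drift.

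(i) Suppose the routing visits $x$ slots whose sets contain $j$. They are visited from $x$ distinct facilities of $S\cap B(p_j,7r)$. The contribution of $j$ is a sum of marginals of $\varphi_j$ at $x$ distinct counter values. By concavity it is at most $\varphi_j(x)$.

(ii) We replay the algorithm and match facilities of $S$ to slots. Let $a_j$ be the number of still unmatched $s\in S$ with $j\in D(s)$, and let
$$\Phi=\sum_j\big(\varphi_j(n_j+a_j)-\varphi_j(n_j)\big).$$
Initially $\Phi=U(S)$. At the end $\Phi=0$, because every demand lying in some $D(s)$ then has marginal zero.

Consider a round. If no unmatched $s\in S$ has $D(s)\cap E\ne\emptyset$, leave the slot unmatched. Then $a_j=0$ on $E$, and $\Phi$ does not change. Otherwise match the slot to such an $s$, choosing one with $D(s)\cap D(g)\neq\emptyset$ if possible. The term of $j$ in $\Phi$ decreases:

- by exactly $\gamma_j$, if $j\in E\cap D(s)$;
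- by at most $\gamma_j$, if $j\in E\setminus D(s)$, and by zero if in addition $a_j=0$;
- by $\varphi_j(n_j+a_j)-\varphi_j(n_j+a_j-1)\le\gamma_j$, if $j\in D(s)\setminus E$.

The other terms do not change. If $D(s)$ meets $D(g)$, then $D(s)\subseteq E$, and $\Phi$ decreases by at most $\gamma(E)$. If not, then $a_j=0$ on $D(g)\subseteq E$, and $\Phi$ decreases by at most
$$\gamma(E)-\gamma(D(g))+\gamma(D(s))\le\gamma(E),$$
by the choice of $g$.

Hence the matched slots have total label at least $U(S)$. Route each matched $s$ through its slot to $s^\circ$, and every other $s\in S$ directly to $s^\circ$. ∎

### 5.2 Putting things together

*Proof of Theorem 3.1:* Split the demands of each $U_a$ into those of radius zero and, for each integer $i$, those with radius in $(2^{i-1},2^i]$. Apply CoverStage to each nonempty group, with $r=0$ or $r=2^i$, and put its labels in coordinate $a$. Chain these stages by nondecreasing $r$. Part (ii) follows from Lemma 5.1 (ii) and Observation 4.1.

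There are at most $c$ stages for each $r$. So the stages preceding one of radius $r$ have total drift at most
$$8(c-1)r+8c(r/2+r/4+\cdots)=(16c-8)r.$$
By Observation 4.1 and Lemma 5.1 (i), a demand $j$ of this stage contributes at most $\varphi_j(|S\cap B(p_j,16cr)|)$. Since $r\le2\rho_j$, part (i) follows. ∎

*Proof of Corollary 3.2:* The first claim is Theorem 3.1 with $c=1$, together with Lemma 4.2.

For the second, fix a client $p$. Let $x_1<\dots<x_t$ be its distinct distances to facilities that are below $\varrho$, and let $x_{t+1}=\varrho$. For each $l\le t$, place at $p$ a demand of radius $x_l$ and function $(x_{l+1}-x_l)\min(x,1)$. These demands contribute $(\varrho-d(p,S))^+$ to $U(S)$, and at most $(\varrho-d(p,S)/32)^+$ to $U^{32}(S)$. Take $g=|P|\varrho-f$. ∎

*Proof of Corollary 3.3:* Add $b(s)$, in new coordinates, to the label of each source of the network of Theorem 3.1. By part (ii), some routing from a feasible set has a label that meets all targets. Lemma 4.3 finds an independent $k$-set $S$ with a routing of the same label. Then $S$ is feasible, and part (i) gives the claim. ∎

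## 6 Correctness of ServeStage

Sections 6.1–6.3 prove the following lemma. All constants hidden in $O(\cdot)$ are absolute.

**Lemma 6.1** *ServeStage has drift $5r$. For a routing, let $Z$ denote the set of nodes that it visits.*

*(i) For every outcome of the random choices, every $S$, and every routing from $S$,*
$$\sum_{z\in Z}\mu(z)d(z,S)\le6\cdot\mathrm{toll}.$$

*(ii) For every fixed nonempty $S$ there is a closed routing from $S$, depending on the outcome, such that*
$$\mathbb E\Big[\mathrm{toll}+r\cdot\mu\{z\notin Z: d(z,S)\le r\}\Big]=O(\Gamma),\qquad\text{where }\ \Gamma=\sum_{z:\ d(z,S)\le3r}\mu(z)d(z,S).$$

A piece has diameter less than $2r$, so the drift is at most $r+2r+2r$.

### 6.1 The forest

Nothing would happen at the levels below $i_0$, so we regard all levels $i\le0$ as executed. The pivots of level $i$ are pairwise more than $r_i$ apart, and the roots at the end of level $i$ are among them. During the construction, the *value* of a subtree is the sum of $\mathrm{val}(u)$ over those of its nodes that have a parent.

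**Claim 6.2** *(i) After the merge step of level $i$, and also at the end of level $i$, the value of each tree is at most $2r_i$ times its weight.*

*(ii) The hang step of level $i$ creates no cycle. To a subtree of value $V$ it adds weight at most $V/(8r_i)$, and the added nodes have total value at most $3V/8$.*

*Proof:* We use induction on $i$. After the merge step, a tree of weight $W$ has value at most $(2r_{i-1}+r_i)W=\frac{33}{32}r_iW$. If a pivot $y$ is hung in the tree of a pivot $y'$, then (1) gives $16r_iW_i(y)\le2r_iW_i(y')$. So $y'$ is heavier than $y$, and no cycle arises.

A node is within $r_i/2$ of at most one pivot. By (1), the trees hung directly on a subtree of value $V$ therefore weigh at most $V/(16r_i)$ in total. Their value is at most $2r_i$ times their weight. So the trees hung on them weigh at most one eighth as much, and so on. The total added weight is at most $V/(8r_i)$.

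Each added tree brings value at most $3r_i$ times its weight, counting its former root. This proves (ii). Finally, $\frac{33}{32}\cdot\frac{11}{8}\le2$ completes (i). ∎

**Claim 6.3** *Let $T_u$ be the subtree of $u$ in the final forest, before the cut.*

*(i) We have $\mu(T_u)\le2w_u$ for every node $u$.*

*(ii) At the end of level $i$, at least half of the weight of each tree is within distance $8r_i$ of its root.*

*(iii) For every non-root $u$, we have $\sum_{z\in T_u}\mu(z)\log_2\big(2+d_T(u,z)/\ell_u\big)=O(w_u)$.*

*Proof:* (i) This is trivial for a root. Let $u$ get its parent at level $i$. Just before the hang step of that level, its subtree has weight $w_u$ and value at most $2r_iw_u$. By Claim 6.2, at the end of the level it has weight at most $\frac54w_u$, and value at most $4r_iw_u$ counting $u$.

Later merge steps do not change this subtree. By Claim 6.2 (ii), its value at the end of level $i+m$ is at most $4\cdot2^mr_iw_u$. For $m\ge1$, level $i+m$ therefore adds weight at most
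$$\frac{4\cdot2^{m-1}r_iw_u}{8\cdot64^mr_i}=\frac{32^{-m}w_u}{4}.\tag{3}$$
Summing over $m$ gives (i).

(ii) Consider, at any time, a subtree with top node $x$ and value $V$. The edge above a node $u$ has weight at most $2w_u$ below it, by (i). Summing over the edges of the subtree gives
$$\sum_z\mu(z)d_T(x,z)\le2V.\tag{4}$$
Now (ii) follows from Claim 6.2 (i) and Markov's inequality.

(iii) Let $\ell_u=r_i$ and $m\ge0$. Apply (4) at the end of level $\min(i+m,0)$. At that time, the descendants $z$ with $d_T(u,z)>64^m\ell_u$ weigh at most $8\cdot32^{-m}w_u$. By (3), later levels add at most $32^{-m}w_u$. Hence
$$\mu\{z\in T_u: d_T(u,z)>64^m\ell_u\}\le9\cdot32^{-m}w_u.$$
Summing over $m$ and using (i) gives the claim. ∎

**Claim 6.4** *Fix the forest before a merge step, and a root $y$. The expected weight of the tree of $y$ after the step, taken as zero if $y$ is not a pivot, equals its weight before the step.*

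*Proof:* Let $W$ denote the weights before the step, and let $u\neq y$ be a root within $r_i$ of $y$. Consider an iteration in which both are unprocessed, and let $W_{\rm tot}$ be the total unprocessed weight. The expected weight moved from $u$ to $y$ is $W(u)W(y)/W_{\rm tot}$, and so is the expected weight moved from $y$ to $u$. Sum over all iterations and all $u$. ∎

### 6.2 The order

**Claim 6.5** *Let $u\preceq z$ lie in one piece, and let $x$ be their lowest common ancestor. Then $h(u)-h(x)\le2(h(z)-h(x))$. In particular, every node precedes its proper descendants.*

*Proof:* Assume $u\ne z$, and consider the first entry in which their keys differ. If it is a band, then $h(u)<h(z)$ and we are done.

Otherwise it is $\mathrm{anchor}_\sigma$ for some $\sigma$. The two nodes share $\mathrm{band}_\sigma$, so $h(u)<h(z)+\sigma$. Their anchors differ, so $h(x)\le(\mathrm{band}_\sigma(z)-1)\sigma\le h(z)-\sigma$. Together these give the inequality. ∎

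An inner arc $u\to v$ *enters* $Q_x$ at $v$ if $u\notin Q_x$ and $v\in Q_x$.

**Claim 6.6** *Let $x$ be a node that is not the top of its piece, and let $z\in Q_x$. A path of inner arcs enters $Q_x$ at nodes $v\preceq z$ only $O\big(\log_2(2+d_T(x,z)/\ell_x)\big)$ times.*

*Proof:* Let $h_0=h(x)-\ell_x\ge0$ be the value of $h$ at the parent of $x$. For $v\in Q_x$, let $\sigma$ be the largest scale with $(\mathrm{band}_\sigma(v)-1)\sigma\ge h_0$. The smallest scale satisfies this condition, and the scale $r$ does not. Since the condition fails for $2\sigma$, we have
$$h_0+\sigma\le\sigma\cdot\mathrm{band}_\sigma(v)\le h(v)<h_0+4\sigma.\tag{5}$$
Call $(\sigma,\mathrm{band}_\sigma(v))$ the *type* of $v$.

The type determines the bands of $v$ at all larger scales. It also determines the anchors at those scales, since these are proper ancestors of $x$. On the other hand, $\mathrm{anchor}_\sigma(v)\in Q_x$.

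Consider the nodes whose keys agree with that of $v$ before the entry $\mathrm{anchor}_\sigma$, and whose $\mathrm{anchor}_\sigma$ lies in $Q_x$. They form an interval of $\prec$, because $Q_x$ is an interval of the preorder. This interval lies inside $Q_x$, and contains all nodes of $Q_x$ of the same type as $v$. A path follows $\prec$, so it enters $Q_x$ at most once per type.

If $v\in Q_x$ and $v\preceq z$, then Claim 6.5 gives $\ell_x\le h(v)-h_0\le\ell_x+2d_T(x,z)$. By (5), we get $\ell_x/4<\sigma\le\ell_x+2d_T(x,z)$, and each $\sigma$ occurs in at most three types. ∎

### 6.3 Proof of Lemma 6.1

*Proof of part (i):* Consider one path of the routing, with entry arc $s\to v$. For a node $z$ on the path, let $y$ be the lowest common ancestor of $v$ and $z$, and let $D_z=h(z)-h(y)$. By Claim 6.5, $d_T(v,z)\le3D_z$.

We have $D_z=\sum\ell_x$, summed over the nodes $x$ with $z\in Q_x$ and $v\notin Q_x$. For each such $x$, the path enters $Q_x$ at a node $\preceq z$. By (2), the toll of that arc includes the term $\ell_x\mu(z)$. So $\sum_z\mu(z)D_z$ is at most the sum of the inner tolls of the path.

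If $d_T(v,z)>d(s,v)$, then $d(s,z)\le2d_T(v,z)\le6D_z$. Otherwise $d(s,z)\le2d(s,v)$, and the entry toll includes the term $d(s,v)\mu(z)$. Sum over all $z$ and all paths. ∎

For part (ii), fix $S$. Call a node $u$ *near* if $d(u,S)\le2r$, and *critical* if $d(u,S)\le\ell_u/256$. Assign each critical node to a nearest facility of $S$. The *host* of a facility $s$ is a critical node assigned to $s$ with the largest $\ell_u$, if there is one. Distinct facilities have distinct hosts, and a host is within $r/4$ of its facility. These notions do not depend on $\theta$.

Let $\Lambda$ be the sum of $\mathrm{val}(u)$ over the near nodes that are not hosts, plus the tolls of the entry arcs from facilities to their hosts.

**Claim 6.7** *We have $\mathbb E[\Lambda]=O(\Gamma)$.*

*Proof:* For $i\le1$, let
$$Y_i=\{v: r_{i-1}/4<d(v,S)\le2r\},\qquad \eta_i=\mu\{z: r_{i-1}/8<d(z,S)\le3r\}.$$
Summing a geometric series for each $z$ gives $\sum_ir_i\eta_i=O(\Gamma)$.

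Follow the total weight of the trees whose roots lie in $Y_i$. At the end of level $i-2$ it is at most $2\eta_i$, by Claim 6.3 (ii) and $8r_{i-2}=r_{i-1}/8$. A merge step preserves it in expectation, by Claim 6.4. A hang step multiplies it by at most $5/4$, by Claim 6.2.

Let $M_i$ be this weight at the end of level $i-1$. Let $M_i'$ be this weight after the merge step of level $i$, with $M_1'=0$. Both have expectation at most $\frac52\eta_i$. So it suffices to show that
$$\Lambda\le\sum_{i\le1}r_i(M_i+18M_i').\tag{6}$$

*Near nodes that are not critical.* Such a node $u$ with $\ell_u=r_i$ lies in $Y_i$. If $u$ was hung, then $w_u=W_i(u)$. Otherwise $w_u$ is the weight of its tree at the end of level $i-1$. These nodes contribute at most $\sum_ir_i(M_i+M_i')$.

*Entry tolls.* For a critical node $v$ with $d(v,S)>0$, let $i(v)$ be the least $i$ with $r_i\ge4d(v,S)$. Criticality gives $r_{i(v)}<\ell_v$. Thus $i(v)\le0$, the node $v$ is still a root at the end of level $i(v)$, and $v\in Y_{i(v)}$.

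Suppose $v$ is the host of $s$. The entry toll is zero if $d(s,v)=0$. Otherwise let $i=i(v)$. A node $z$ with $d_T(v,z)\le d(s,v)<r_i$ is joined to $v$ by edges created before level $i$. So the toll is at most $r_iW_i(v)$. The entry tolls contribute at most $\sum_ir_iM_i'$.

*Critical nodes that are not hosts.* Let $u\neq v$ be critical nodes assigned to the same $s$, with $r_j=\ell_u\le\ell_v$. Both are roots at the end of level $j-1$, so $d(u,v)>r_{j-1}$. Since $d(u,s)\le r_{j-1}/4$, we get
$$d(v,s)>\tfrac34r_{j-1}>d(u,s).\tag{7}$$
As $v$ is critical, this forces $\ell_v>\ell_u$. So the critical nodes of $s$ have distinct lengths. We charge each one other than the host, say $u$, to the one with the next larger length, say $v$.

Let $i=i(v)$. By (7), we have $i\ge j$ and $d(u,v)\le2d(v,s)\le r_i/2$. The node $v$ is a pivot of level $i$. Hence $u$ is not, and $u$ is a non-root at the hang step of level $i$. Since $v$ was not hung, (1) gives $\mathrm{val}(u)<16r_iW_i(v)$. Each $v$ is charged at most once, so these nodes contribute at most $16\sum_ir_iM_i'$. This proves (6). ∎

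**Claim 6.8** *Fix the forest. For each $\theta$ there is a closed routing from $S$ such that*
$$\mathbb E_\theta\big[\mathrm{toll}+r\cdot\mu\{z\notin Z:d(z,S)\le r\}\big]=O(\Lambda).$$

*Proof:* A facility without a host goes directly to its outlet. A facility $s$ with host $v$ visits, in the order $\prec$, the nodes whose lowest host ancestor in their piece is $v$. It then goes to $s^\circ$. The first of these nodes is $v$, by Claim 6.5. All of them are within $r/4+r$ of $s$, so they are near and the required arcs exist. The paths are disjoint.

Suppose that the path of $s$ enters $Q_x$ at $v'$. Then $x$ lies strictly below $v$ on the tree path from $v$ to $v'$. Hence $x$ is visited by this path, and is a near node that is not a host. In particular, only one path enters $Q_x$. By Claim 6.6 and Claim 6.3 (iii), the terms of $x$ in (2) add up along this path to
$$\ell_x\sum_{z\in Q_x}\mu(z)\cdot O\big(\log_2(2+d_T(x,z)/\ell_x)\big)=O(\mathrm{val}(x)).$$
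So the total toll is $O(\Lambda)$.

If $z\notin Z$ and $d(z,S)\le r$, then the top $u$ of the piece of $z$ is near and is not a host. This piece weighs at most $2w_u$, by Claim 6.3 (i). A node $u$ is the top of a piece with probability at most $\ell_u/r$. Hence $r$ times the expected weight of such nodes $z$ is at most $2\Lambda$. ∎

Claims 6.7 and 6.8 prove part (ii) of Lemma 6.1.

### 6.4 Putting things together

Consider the chain of Section 3.3 for the correct guess. Let $c_e$ be the number of classes with $R_a=\pi_e$. Let $\Delta_e=\sum_{e'\le e}9c_{e'}\pi_{e'}$, with $\Delta_0=0$. By Lemmas 5.1 and 6.1, $\Delta_e$ bounds the total drift up to the end of the $e$-th group of stages. Since the $\pi_e$ are distinct powers of two,
$$\sum_e\Delta_e/\pi_e\le18c.\tag{8}$$

Call a label *valid* if $\kappa_a\ge q_a$ for all $a$. Its *price* is
$$6\cdot\mathrm{toll}+\sum_e\Delta_e\sum_{a:R_a\ge\pi_e}\lambda_a(q_a-\nu_{a,e})^+.$$

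**Claim 6.9** *If a routing from $S$ has a valid label, then $\mathrm{cost}(S)$ is at most the price of that label.*

*Proof:* Let $n_a(x)$ be the number of clients of $P_a$ within distance $x$ of $S$. Then
$$A_{m_a}(S,P_a)=\int_0^\infty(q_a-n_a(x))^+\,dx.$$
By validity, Lemma 5.1 (i) and Observation 4.1, the integrand vanishes for $x\ge\Delta_e$ if $R_a=\pi_e$. It vanishes everywhere if $R_a=0$. It remains to integrate over $[\Delta_{e-1},\Delta_e]$ for those $e$ with $\pi_e\le R_a$.

In the $e$-th ServeStage, let the induced routing start from $S_e$ and visit the nodes $Z_e$. Then $d(z,S)\le d(z,S_e)+\Delta_{e-1}$. Also,
$$(q_a-n_a(x))^+\le(q_a-\nu_{a,e})^++|\{z\in Z_e\cap P_a: d(z,S)>x\}|.$$
So the integral over $[\Delta_{e-1},\Delta_e]$ is at most
$$\Delta_e(q_a-\nu_{a,e})^++\sum_{z\in Z_e\cap P_a}d(z,S_e).$$
Multiply by $\lambda_a$, sum over $a$ and $e$, and apply Lemma 6.1 (i) with the weights $\mu_e$. ∎

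**Claim 6.10** *There is an absolute constant $\beta$ such that, before the tolls are rounded, with probability at least $1/2$ some routing from $S^*$ has a valid label of price at most $\beta c\cdot\mathrm{opt}$.*

*Proof:* Concatenate the closed routings of Lemma 5.1 (ii) and Lemma 6.1 (ii). The label is valid because $R_a\ge\tau_a$.

Fix $e$ and let $r=\pi_e/8$. If $R_a\ge\pi_e$, then $3r<\tau_a$. So every client of $P_a$ within $3r$ of $S^*$ is among the $q_a$ nearest ones. Hence $\Gamma\le\mathrm{opt}$ in the $e$-th ServeStage.

At most $A_{m_a}(S^*,P_a)/r$ of the $q_a$ nearest clients are farther than $r$ from $S^*$. Therefore
$$r\sum_{a:R_a\ge\pi_e}\lambda_a(q_a-\nu_{a,e})^+\le\mathrm{opt}+r\cdot\mu_e\{z\notin Z_e:d(z,S^*)\le r\}.$$
By Lemma 6.1 (ii), this stage contributes $O(\Delta_e/\pi_e)\cdot\mathrm{opt}$ to the expected price. Now use (8) and Markov's inequality. ∎

*Proof of Theorem 3.4:* Suppose that the event of Claim 6.10 holds. Its routing uses no deleted arc, and rounding raises its price by at most $6G\le12\,\mathrm{opt}$. Rounding up preserves Claim 6.9.

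With high probability, Lemma 4.3 returns an independent $k$-set $S$ that has a routing with the same label. Then $b(S)=b(S^*)$, so $S$ is feasible. By Claim 6.9, $\mathrm{cost}(S)\le(\beta c+12)\,\mathrm{opt}$. The repetitions make the failure probability small.

There are $N^{O(c)}$ guesses. For each of them the network has polynomial size, and Lemma 4.3 takes time $N^{O(c^2+c')}$. ∎

## 7 Conclusions

Up to a constant stretch, metric clustering objectives are disjoint paths problems, and a global constraint becomes one more coordinate of the labels.

The hypotheses of Theorem 3.4 are hard to weaken.

- If $c$ is unbounded, deciding whether $\mathrm{opt}=0$ includes vertex cover: take one class per edge, with one outlier allowed.
- Feasibility alone includes finding a matroid basis of a given exact weight. This is NP-hard for binary weights, and the standard algorithm for linear matroids with unary weights is randomized [CGM92].
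- With two matroids, no finite ratio is possible unless P = NP [Swa16].

We did not optimize constants. For $k$-median with one outlier budget and no other constraint, our ratio is much larger than that of [GMZ21]. Our method does not handle capacities. The best stretch in Theorem 3.1 is open: it is $O(c)$, and Appendix A shows that it must grow with $c$.

## A The stretch must grow with the number of valuations

**Claim A.1** *For infinitely many $c$ there are $c$ spatial valuations with the following property. If a network satisfies parts (i) and (ii) of Theorem 3.1 with $\alpha$ in place of $32c$, then $\alpha=\Omega(\log c/\log\log c)$.*

*Proof:* For $L\ge3$, take an $L$-regular graph of girth greater than $2L$ with $c=L^{O(L)}$ edges [ES63]. Its edges have length one and its vertices are the facilities. For each edge $e$, let $U_e$ consist of one demand at the midpoint of $e$, with radius $1/2$ and function $\min(x,1)$.

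By (i), every routing has $e$-label at most one. By (ii), each facility $s$ has a path $\Pi_s$ whose $e$-label is one for every edge $e$ at $s$. So for $e=st$, the paths $\Pi_s$ and $\Pi_t$ must meet. Let $v_e$ be their first common vertex. Their parts before $v_e$ form a routing, so one of these parts has $e$-label at most $1/2$. Hence a vertex with positive $e$-label is reachable from $v_e$.

Order the edges by the position of $v_e$ in a topological order of the network, breaking ties arbitrarily. There is an increasing trail with $L$ edges [GK73]. Indeed, put a walker on each vertex of the graph, and for each edge in order exchange the two walkers at its ends. The walkers make $L$ moves on average.

Let the trail start at $s$ and have edges $e_1,\dots,e_L$. The vertex $v_{e_1}$ lies on $\Pi_s$. If $e_i$ and $e_{i+1}$ meet at $t$, then $v_{e_i}$ and $v_{e_{i+1}}$ lie on $\Pi_t$ in this order. So some path from $s$ has positive $e_L$-label. By (i), the midpoint of $e_L$ is within $\alpha/2$ of $s$. By the girth, its distance from $s$ is $L-1/2$. Thus $\alpha\ge2L-1$. ∎
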